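# Collapse to Chains and the Power of Linear Width in Barvinok's Permanent Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Barvinok's estimator for the permanent of a nonnegative $n\times n$ matrix attaches a $d\times d$ Gaussian matrix to every entry and takes a *symmetrized determinant*. We show that the width $d$ at which it becomes accurate is of order exactly $n$. Viewing each term as a linear network of depth $n$, averaged over all orders of its layers, we first prove that for $2\le d=o(n)$ the estimator collapses to its complex scalar version on every input, up to a factor $e^{o(n)}$. Its worst-case error is then $e^{(\gamma+o(1))n}$, where $\gamma$ is Euler's constant, which refutes a conjecture of Barvinok from 2000. The error stays exponential up to $d=n/25$. Second, we prove that for $d\ge 6(n+1)$ the relative variance is $O(1/n)$, so that one sample suffices. Earlier variance bounds needed nearly quadratic width. Finally, no other algebra of dimension $o(n)$, with any entry distribution, brings the error of the unbiased estimator below $e^{(1/4-o(1))n}$.

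## 1 Introduction and related work

Godsil and Gutman (1981) observed that a squared determinant with random signs is an unbiased estimator of the permanent. Such estimators improve when their entries come from a larger algebra (Karmarkar et al., 1993; Chien et al., 2003). With real, complex and quaternionic Gaussian entries, one sample is typically within a factor of about $3.56^n$, $1.78^n$ and $1.31^n$ of the truth (Barvinok, 1999). Subexponential errors are known for well-connected inputs (Friedland et al., 2004; Rudelson and Zeitouni, 2016).

To continue this progression, Barvinok (2000) introduced the symmetrized determinant, which can be computed in polynomial time over any fixed finite-dimensional algebra. He conjectured that $d\times d$ Gaussian entries give an error $\beta_d^n$ with $\beta_d\to1$. Moore and Russell (2009) studied the ratio of the second moment to the squared mean, for complex entries. They proved that it is at least $2^n/n^{O(d)}$ for constant $d$, and at most $O(d^4e^{4n^2/d})$ in general. They noted that this leaves the conjecture open, because a large variance may come from rare events. They also suggested that the variance stays large until $d$ is roughly $n^2$.

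Our starting point is the analysis of vanishing gradients by Orvieto et al. (2021). They stress that a product of independent weights, which they call a *neural chain*, can have second moment one while its first absolute moment and its median decay exponentially. They then use fourth moments to show that *width linear in depth* closes this gap (see also Hanin and Nica, 2020). Each term of a symmetrized determinant is a linear network of width $d$ and depth $n$, averaged over layer orders. We find that this average is essentially a combination of $e^{O(d\ln(en/d))}$ complex chains. For $d=o(n)$ there are too few of them for any to be exponentially larger than typical.

The paper makes three contributions.

- We determine the exponential order of the estimator on every input, for all $2\le d=o(n)$. This gives its exact approximation ratio and settles Barvinok's conjecture in the negative.
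- We show that the error passes from exponential to $O(n^{-1/2})$ between $d=n/25$ and $d=6(n+1)$.
- We prove an exponential lower bound for all algebras of sublinear dimension and all entry distributions.

These results concern the accuracy of the estimator and do not give a faster algorithm. By other methods, the permanent has a randomized approximation scheme (Jerrum et al., 2004) and deterministic $(1+\varepsilon)^n$ and $e^{o(n)}$ approximations (Dong and Jain, 2026; Kudria et al., 2026).

## 2 Notation and setting

Throughout, $A=(a_{ij})$ is a nonnegative $n\times n$ matrix with $\operatorname{per}A>0$. We write $I$ for the identity and $J$ for the all-ones matrix. Norms of matrices and tensors are Frobenius norms, and $C$ denotes absolute constants. A *circular* variable is a standard complex Gaussian, and a circular vector has independent circular entries. We put
$$N_k=\binom{k+d-1}{k},\qquad \Delta=d\ln(en/d).$$
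For $d\le n$ we have $d\le\Delta\le n$ and $N_n\le(2en/d)^d\le e^{2\Delta}$.

**Assumption 1 (Gaussian entries).** The matrices $G_{ij}\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1)$ entries, and $B_{ij}=\sqrt{a_{ij}}\,G_{ij}$.

This is Barvinok's model, and we use it until Section 6. The results also hold for circular entries, the Gaussian model of Moore and Russell. The two changes needed are given in App. A and B. Define
$$\operatorname{Sym}(X_1,\dots,X_n)=\frac1{n!}\sum_{\sigma}X_{\sigma(1)}\cdots X_{\sigma(n)},\qquad \operatorname{sdet}B=\sum_{\pi}\operatorname{sgn}(\pi)\operatorname{Sym}(B_{1\pi(1)},\dots,B_{n\pi(n)}),$$
where both sums run over permutations of $[n]$. With $F(A)=\|\operatorname{sdet}B\|^2$ and $c_{n,d}=\mathbb E F(I)$, the two normalizations considered by Barvinok are
$$\hat p(A)=F(A)/c_{n,d},\qquad \alpha(A)=F(A)/F(I).$$

**Proposition 2 (Barvinok, 2000; Moore and Russell, 2009).** *We have $\mathbb E\hat p(A)=\operatorname{per}A$ and $N_{n+1}\le c_{n,d}\le(n+1)N_{n+1}$.*

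*Proof.* The terms of $\operatorname{sdet}B$ for distinct $\pi$ are orthogonal, since some centered matrix $G_{ij}$ enters one of them linearly and is absent from the other. This gives the mean. The bounds follow from Lemma 14 in App. B. ∎

The conjecture asserts that there are constants $\beta_d\to1$ such that, for fixed $d$ and $\varepsilon>0$,
$$(\beta_d+\varepsilon)^{-n}\le\alpha(A)/\operatorname{per}A\le(\beta_d+\varepsilon)^n\tag{1}$$
with probability tending to one, uniformly in $A$. This is the form in Conjecture 1 of Moore and Russell, who restrict it to 0–1 matrices. The original (Barvinok, 2000, Section 5.1) has the same upper bound and a stronger lower bound.

## 3 Vanishing in chains and scalar determinants

With scalar entries and $A=I$, the determinant is a chain $\zeta_1\cdots\zeta_n$. We need complex weights whose real and imaginary parts may be unbalanced. Call $\zeta$ a *unit Gaussian* if it is a centered, possibly degenerate, Gaussian vector in $\mathbb C=\mathbb R^2$ with $\mathbb E|\zeta|^2=1$.

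**Proposition 3 (Statistics of one weight).** *A unit Gaussian satisfies $\mathbb E|\zeta|\le\sqrt\pi/2$ and $\mathbb E\ln|\zeta|^2\le-\gamma$, with equality if it is circular.*

*Proof.* We can write $|\zeta|^2=tg^2+(1-t)g'^2$, with $t\in[0,1]$ and independent standard normals $g,g'$. Both expectations are concave in $t$ and symmetric about $1/2$. At $t=1/2$, the variable $|\zeta|^2$ is exponential with mean one. ∎

Thus a squared chain has mean one, while by the law of large numbers it is typically at most $e^{-(\gamma-o(1))n}$. For a general input, our benchmark is
$$\Lambda(A)=\mathbb E\ln\big|\det(\sqrt{a_{ij}}\,z_{ij})\big|^2,\qquad z_{ij}\text{ independent and circular}.$$
We write $\mathbb E_S$ for expectation over the rows in $S\subseteq[n]$. The logarithms below are integrable, since they are logarithms of nonzero polynomials in Gaussian variables. Lemma 4(b) and the martingale argument in Lemma 5 follow Barvinok (1999).

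**Lemma 4 (Circular entries are best).** *Let $M=(\sqrt{a_{ij}}\,\zeta_{ij})$ with independent unit Gaussians $\zeta_{ij}$.*

*(a) We have $\mathbb E\ln|\det M|^2\le\Lambda(A)$.*

*(b) If $\zeta_{ij}$ is circular for all $i\in S$, then $\mathbb E\ln\mathbb E_S|\det M|^2\le\mathbb E\ln|\det M|^2+\gamma|S|$.*

*Proof.* The determinant is not identically zero, because $\mathbb E|\det M|^2=\operatorname{per}A$.

(a) Given all rows but row $i$, we have $\det M=\sum_jy_j\zeta_{ij}$ for a fixed vector $y$. This is $\|y\|$ times a unit Gaussian, which is circular if the row is. By Prop. 3, making the row circular cannot decrease the expected logarithm. Do this for every row.

(b) A nonzero positive semidefinite Hermitian form in a circular vector has the law of $q=\sum_k\lambda_k|z_k|^2$. Concavity of the logarithm gives $\mathbb E\ln q\ge\ln\mathbb Eq-\gamma$. For $S'\subset S$, the function $\mathbb E_{S'}|\det M|^2$ is such a form in each row of $S\setminus S'$. Add these rows to $S'$ one at a time. ∎

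Part (b) and Jensen's inequality give the first statement in
$$\ln\operatorname{per}A-\gamma n\le\Lambda(A)\le\ln\operatorname{per}A,\qquad\Lambda(I)=-\gamma n,\qquad\Lambda(J)\ge\ln\operatorname{per}J-\ln(en).\tag{2}$$
For the last one, $|\det(z_{ij})|^2$ is a product of independent $\mathrm{Erlang}(k,1)$ variables, $k=1,\dots,n$ (Goodman, 1963). Their expected logarithms are the digamma values $\psi(k)\ge\ln k-1/k$.

Unlike the mean, the expected logarithm predicts what a single sample looks like.

**Lemma 5 (Concentration in log scale).** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, and let $\Phi\not\equiv0$ be a real-multilinear map into a Euclidean space. Then $L=\ln\|\Phi(g_1,\dots,g_n)\|^2$ satisfies*
$$\mathbb Ee^{s(L-\mathbb EL)}\le e^{576ns^2}\qquad\text{for }|s|\le1/8.$$
*In particular, $\Pr(|L-\mathbb EL|\ge\varepsilon n)\le2e^{-\varepsilon^2n/2304}$ for $0<\varepsilon\le1$.*

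*Proof.* A positive semidefinite quadratic form $q$ of trace one in a Gaussian vector is a convex combination of squared standard normals $g^2$. Hence $\mathbb Eq^{1/4}\le1$ and, by convexity, $\mathbb Eq^{-1/4}\le\mathbb E|g|^{-1/2}<2$. So $\mathbb Ee^{|\ln q|/4}\le3$ and $\mathbb Ee^{|\ln q-\mathbb E\ln q|/4}\le9$. The last bound is unchanged when $q$ is rescaled.

Given the other vectors, $\|\Phi\|^2$ is almost surely a nonzero form in $g_k$. By Jensen's inequality, the martingale differences $D_k=\mathbb E[L-\mathbb E_{g_k}L\mid g_{\le k}]$ therefore satisfy $\mathbb E[e^{|D_k|/4}\mid g_{<k}]\le9$. From $e^y\le1+y+\frac12y^2e^{|y|}$ and $y^2\le128e^{|y|/8}$ we get $\mathbb E[e^{sD_k}\mid g_{<k}]\le1+576s^2$. Iterate over $k$, and apply Markov's inequality for the tail bound. ∎

## 4 Vanishing at sublinear width and implications for the conjecture

If the factors of each term are multiplied in a fixed order, width $d$ reduces the error to $e^{O(n/d)}$ (Barvinok, 2000, Section 5.2). The conjecture rests on the expectation that averaging over orders preserves this gain. The next result, proved in App. A, shows why it does not.

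**Proposition 6 (Decomposition into chains).** *Let $d\le n$. There are a set $V$ of at most $N_n^2$ unit vectors in $\mathbb C^d$, numbers $\lambda_{S,v}\ge0$ with sum at most $dN_n$, and matrix-valued $j$-linear maps $R_j$ such that*
$$\operatorname{Sym}(X_1,\dots,X_n)=\sum_{S\subseteq[n],\,|S|<d}\ \sum_{v\in V}\lambda_{S,v}\,R_{|S|}\big((X_i)_{i\in S}\big)\prod_{i\notin S}v^*X_iv.\tag{3}$$
*For independent standard Gaussian matrices, $\rho_j:=\mathbb E\|R_j(G_1,\dots,G_j)\|^2\le d^24^d$.*

In each term, all but fewer than $d$ layers enter through a scalar chain. As for a single chain, the first and second moments then cannot both be stable.

**Theorem 7 (Vanishing below linear width).** *If $d\le n/25$, then $\mathbb E\sqrt{\hat p(I)}\le n^2e^{-n/300}$, although $\mathbb E\hat p(I)=1$.*

*Proof.* Each $v^*G_{ii}v$ is a unit Gaussian, and the factors within a term of (3) are independent. By Prop. 3,
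$$\mathbb E\sqrt{F(I)}\le dN_n\cdot d2^d\cdot(\sqrt\pi/2)^{n-d}.$$
Divide by $\sqrt{c_{n,d}}\ge\sqrt{N_n}$ and put $x=d/n$. The entropy bound on $N_n\le\binom{n+d}{d}$ gives $\mathbb E\sqrt{\hat p(I)}\le n^2e^{nf(x)}$, where
$$f(x)=\tfrac12\big[(1+x)\ln(1+x)-x\ln x\big]+x\ln2+(1-x)\ln(\sqrt\pi/2).$$
This function is increasing, and $f(1/25)=-0.00345\ldots<-1/300$. ∎

By Markov's inequality and a union bound, even the largest of $e^{o(n)}$ samples is exponentially too small with high probability. We next treat arbitrary inputs.

**Theorem 8 (Collapse on every input).** *For $2\le d\le n$ and every $A$,*
$$\Lambda(A)\le\mathbb E\ln F(A)\le\Lambda(A)+C\sqrt{nd\ln(en/d)}.$$

The proof is in App. A. The upper bound compares each term of (3) with a scalar determinant. The lower bound finds the complex scalar determinant as a leading Fourier coefficient of $\operatorname{sdet}B$.

**Corollary 9 (Exact approximation ratio).** *Let $2\le d=o(n)$. With probability tending to one, uniformly in $A$,*
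$$\ln\hat p(A)=\Lambda(A)+o(n),\qquad\ln\alpha(A)=\Lambda(A)+\gamma n+o(n).$$
*Hence both estimators are within a factor $e^{(\gamma+o(1))n}$ of $\operatorname{per}A$, and this factor is attained:*
$$\hat p(I)=e^{-(\gamma+o(1))n}\operatorname{per}I,\qquad\alpha(J)=e^{(\gamma+o(1))n}\operatorname{per}J.$$

*Proof.* The symmetrized determinant is multilinear in the rows, and $\Delta=o(n)$. So Lemma 5 and Thm. 8 give $\ln F(A)=\Lambda(A)+o(n)$ with probability tending to one. Apply this to both $A$ and $I$, note that $\ln c_{n,d}=o(n)$ by Prop. 2, and use (2). ∎

**Consequences for Barvinok's conjecture.** For $A=J$, the upper inequality in (1) forces $\beta_d\ge e^\gamma=1.781\ldots$ for every $d\ge2$. The conjecture is therefore false in both of its forms, and the best constant in (1) is exactly $e^\gamma$. Going from $d=2$ to any sublinear width gains nothing on the exponential scale, on any input. The same proof gives an absolute $c_0>0$ such that $\alpha(J)\ge e^{n/2}\operatorname{per}J$ with probability tending to one whenever $2\le d\le c_0n$.

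## 5 Stability at linear width

For wide matrices we turn to the fourth moment of $\|\operatorname{sdet}B\|$. The following estimates are proved in App. B.

**Proposition 10 (Fourth-moment statistics).** *Let $m=n+1$. There are numbers $P_r\in[0,1]$, depending only on $r$, $n$ and $d$, with the following properties.*

*(a) For every $A$,*
$$\frac{\operatorname{Var}\hat p(A)}{(\operatorname{per}A)^2}\le\sum_{1\le r\le2m/3}2^r\binom mrP_r.$$

*(b) For all $r$, we have $P_r\le m^4\binom mr^{-2}e^{4r(m-r)/d}$.*

*(c) If $d\ge6m$, $m\ge8$ and $r\le4$, then $P_r\le Cm^{-2r}$.*

**Theorem 11 (Linear width suffices).** *If $d\ge6(n+1)$, then for every $A$,*
$$\operatorname{Var}\hat p(A)\le\frac Cn(\operatorname{per}A)^2.$$

*Proof.* Since $P_r\le1$, we may assume that $m$ is large. By (c), the terms with $r\le4$ in (a) contribute $O(1/m)$. By (b), every other term is at most $m^4b_r$, where
$$b_r=\big(2e^{2(1-x)/3}\big)^r\Big/\binom mr,\qquad x=r/m.$$

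First, $b_r\le(4r/m)^r$. This is $O(m^{-5})$ for $5\le r\le10$, and at most $(4/\sqrt m)^r$ for $10<r\le\sqrt m$. So the $b_r$ with $5\le r\le\sqrt m$ sum to $O(m^{-5})$.

For larger $r$, use $\binom mr\ge e^{mH(x)}/(m+1)$ with $H(x)=-x\ln x-(1-x)\ln(1-x)$. It gives
$$b_r\le(m+1)e^{-rh(x)},\qquad h(x)=H(x)/x-\ln2-\tfrac23(1-x).$$
We have $h'(x)=x^{-2}\ln(1-x)+2/3<0$ and $h(2/3)=\ln(3\sqrt3/4)-2/9>0.03$. Hence the range $\sqrt m<r\le2m/3$ contributes less than any inverse power of $m$. ∎

**Consequences for the critical width.** By Chebyshev's inequality, one sample of $\hat p(A)$ or of $\alpha(A)$ now has relative error $O(n^{-1/2})$ in probability. Let $d^*(n)$ be the least width at which, for every $A$, the estimate $\hat p(A)$ is within a factor two of $\operatorname{per}A$ with probability at least $3/4$. For large $n$, Thm. 7 and 11 give
$$n/25<d^*(n)\le6(n+1).$$

## 6 Vanishing in arbitrary algebras

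Barvinok's construction applies to any finite-dimensional real associative algebra with a possibly degenerate scalar product. The $G_{ij}$ are then drawn independently from any centered law with finite second moments, and $\hat p(A)=F(A)/\mathbb EF(I)$, provided the denominator is positive. One might hope that Haar matrices, Clifford algebras or group algebras bring the base of the error close to one. They do not.

**Theorem 12 (A universal barrier).** *Let $n$ be even, and let $A$ be block diagonal with $2\times2$ all-ones blocks. For any sequence of such algebras of dimension $o(n)$, any such laws, and any $\varepsilon>0$,*
$$\Pr\big(\hat p(A)\ge e^{-(1/4-\varepsilon)n}\operatorname{per}A\big)\to0.$$

The proof, in App. C, again reduces the estimator to subexponentially many chains. Each weight is now a difference of two i.i.d. complex variables, and potential theory bounds its expected logarithm whatever their law.

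## 7 Conclusion and outlook

The gap between mean and typical behaviour that makes neural chains vanish also governs the symmetrized estimator. We showed that (i) at sublinear width it behaves like a complex scalar determinant on every input, (ii) at sufficiently large linear width one sample is accurate, and (iii) no algebra of sublinear dimension avoids an exponential loss.

Two questions remain. We do not know whether $d^*(n)/n$ converges, and the constants $1/25$ and $6$ are not optimized. We also do not know whether some entry distribution attains the base $e^{1/4}\approx1.284$ of Thm. 12. That would improve slightly on the quaternionic estimator, which uses a different determinant.

## A Analysis at sublinear width

### A.1 Decomposition into chains

Let $\Pi_k$ be the average of the $k!$ operators that permute the factors of $(\mathbb C^d)^{\otimes k}$. It is the orthogonal projection onto the symmetric tensors, a space of dimension $N_k$. Let $x\in\mathbb C^d$ be circular. The next lemma is standard.

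**Lemma 13 (Finite averaging).** *There are a set $V$ of at most $N_n^2$ unit vectors in $\mathbb C^d$ and probability weights $w_v$ such that, for all $k\le n$,*
$$\Pi_k=\frac1{k!}\mathbb E(xx^*)^{\otimes k}=N_k\sum_{v\in V}w_v(vv^*)^{\otimes k}.$$

*Proof.* The first equality is Wick's formula. The direction $u=x/\|x\|$ is independent of $\|x\|$, and $\mathbb E\|x\|^{2k}=k!N_k$. So $\Pi_k=N_k\mathbb E(uu^*)^{\otimes k}$.

The operators $(uu^*)^{\otimes n}$ form a compact set of Hermitian operators of trace one on the symmetric tensors. This set lies in a real affine space of dimension $N_n^2-1$. By Carathéodory's theorem, the mean is a convex combination of at most $N_n^2$ of them. Partial traces show that the same combination works for $k<n$. ∎

*Proof of Prop. 6.* For small $z$, the Gaussian integral $\mathbb Ee^{zx^*Xx}=\det(I-zX)^{-1}$ and Lemma 13 show that the coefficient of $z^k$ in $\det(I-zX)^{-1}$ is $N_k\sum_vw_v(v^*Xv)^k$, for $k\le n$. Write $\operatorname{adj}(I-zX)=\sum_{j<d}Q_j(X)z^j$. Comparing coefficients of $z^n$ in $(I-zX)^{-1}=\operatorname{adj}(I-zX)/\det(I-zX)$ gives
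$$X^n=\sum_{j<d}N_{n-j}\sum_vw_v\,Q_j(X)(v^*Xv)^{n-j}.$$

Let $R_j$ be the polarization of $Q_j$, that is, the symmetric $j$-linear map with $R_j(X,\dots,X)=Q_j(X)$. Put $\lambda_{S,v}=w_vN_{n-|S|}/\binom n{|S|}$. These numbers sum to $\sum_{j<d}N_{n-j}\le dN_n$. Both sides of (3) are symmetric and multilinear, and they agree when all arguments coincide. Hence they are equal.

Expanding a cofactor of $I-zX$ by linearity in its rows shows that each entry of $Q_j(X)$ is a signed sum of at most $2^d$ minors of $X$ of order $j$. The polarization of such a minor consists of $j!^2$ distinct multilinear monomials with coefficients $\pm1/j!$. Its Gaussian $L^2$ norm is therefore one. Each of the $d^2$ entries of $R_j$ thus has $L^2$ norm at most $2^d$. ∎

### A.2 Upper bound in Theorem 8

By (3), $\operatorname{sdet}B=\sum_{S,v}\lambda_{S,v}\Psi_{S,v}$, where
$$\Psi_{S,v}=\sum_\pi\operatorname{sgn}(\pi)\,R_{|S|}\big((B_{i\pi(i)})_{i\in S}\big)\prod_{i\notin S}v^*B_{i\pi(i)}v.$$
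Discard the terms that vanish identically, and put $L_{S,v}=\ln\|\Psi_{S,v}\|^2$. Then
$$\ln F(A)\le2\ln(dN_n)+\max_{S,v}L_{S,v}.\tag{4}$$

**One term.** Fix $S$ and $v$. Let $M$ be the scalar matrix with entries $v^*B_{ij}v$ for $i\notin S$ and $\sqrt{a_{ij}}\,z_{ij}$ for $i\in S$, where the $z_{ij}$ are fresh circular variables. For an injection $f:S\to[n]$, put
$$y_f=\sum_{\pi:\ \pi|_S=f}\operatorname{sgn}(\pi)\prod_{i\notin S}v^*B_{i\pi(i)}v.$$
In both $\Psi_{S,v}$ and $\det M$, the contributions of distinct $f$ are orthogonal under $\mathbb E_S$. Therefore
$$\mathbb E_S\|\Psi_{S,v}\|^2=\rho_{|S|}\sum_f|y_f|^2\prod_{i\in S}a_{if(i)}=\rho_{|S|}\,\mathbb E_S|\det M|^2.$$
Jensen's inequality and both parts of Lemma 4 now give
$$\mathbb EL_{S,v}\le\ln\rho_{|S|}+\mathbb E\ln\mathbb E_S|\det M|^2\le\ln(d^24^d)+\gamma d+\Lambda(A).\tag{5}$$

**The maximum.** There are at most $(en/d)^dN_n^2\le e^{5\Delta}$ pairs $(S,v)$. Each $\Psi_{S,v}$ is multilinear in the rows, so Lemma 5 applies. With $s=\frac18\sqrt{\Delta/n}$,
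$$\mathbb E\max_{S,v}(L_{S,v}-\mathbb EL_{S,v})\le\frac1s\ln\sum_{S,v}\mathbb Ee^{s(L_{S,v}-\mathbb EL_{S,v})}\le\frac{5\Delta}s+576ns=112\sqrt{n\Delta}.$$
The remaining error terms in (4) and (5) are $O(\Delta)$, and $\Delta\le\sqrt{n\Delta}$. ∎

### A.3 Lower bound in Theorem 8

Let $v=(e_1+\mathrm ie_2)/\sqrt2$ and $P=vv^*$. For a real standard Gaussian matrix $G=(g_{ab})$, the variable
$$z=v^*Gv=\tfrac12\big(g_{11}+g_{22}+\mathrm i(g_{12}-g_{21})\big)$$
is circular. The matrix $zP+\bar z\bar P$ is the orthogonal projection of $G$ onto the real plane spanned by $\operatorname{Re}P$ and $\operatorname{Im}P$. Thus $G=zP+\bar z\bar P+W$ with $W$ independent of $z$, and
$$G^\phi=e^{\mathrm i\phi}zP+e^{-\mathrm i\phi}\bar z\bar P+W$$
has the same law as $G$ for every real $\phi$.

Apply this rotation, with one common angle, to all the $G_{ij}$, and call the resulting array $B^\phi$. Then $f(\phi)=v^*(\operatorname{sdet}B^\phi)v$ is a trigonometric polynomial of degree at most $n$. Its coefficient of $e^{\mathrm in\phi}$ arises only by choosing $z_{ij}P$ in every factor. Since $P^n=P$ and $v^*Pv=1$, that coefficient is $\det(\sqrt{a_{ij}}\,z_{ij})$.

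By Jensen's formula, the geometric mean of the modulus of a polynomial on the unit circle is at least the modulus of its leading coefficient. Applying this to $e^{\mathrm in\phi}f(\phi)$ gives
$$\frac1{2\pi}\int_0^{2\pi}\ln\|\operatorname{sdet}B^\phi\|^2d\phi\ge\frac1{2\pi}\int_0^{2\pi}\ln|f(\phi)|^2d\phi\ge\ln\big|\det(\sqrt{a_{ij}}\,z_{ij})\big|^2.$$
Taking expectations yields $\mathbb E\ln F(A)\ge\Lambda(A)$. ∎

For circular entries, write $G=zP+W$ and $G^\phi=e^{\mathrm i\phi}zP+W$ instead. The rest of App. A is unchanged.

## B Analysis at linear width

### B.1 The cycle tensor

For strings $\mathbf i,\mathbf j\in[d]^l$ and a uniformly random $l$-cycle $c$ on $[l]$, let
$$T_l(\mathbf i,\mathbf j)=\Pr\big(j_k=i_{c(k)}\text{ for all }k\big).$$
We regard $T_l$ as a symmetric tensor with $l$ slots, where slot $k$ carries the pair $(i_k,j_k)$. With $m=n+1$, the tensor $T=T_m$ lists the coefficients of the multilinear form $\operatorname{tr}(X_m\operatorname{Sym}(X_1,\dots,X_n))$. In particular, $c_{n,d}=\|T\|^2$.

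The *type* $\kappa\in\mathbb Z_{\ge0}^d$ of a string records how often each letter occurs. Let $s(\kappa)$ be the number of its nonzero coordinates. The following computation comes from the proof of Lemma 5 of Moore and Russell (2009).

**Lemma 14 (Mass of a type).** *The sum of $T_l(\mathbf i,\mathbf j)^2$ over all $\mathbf i$ of type $\kappa$ and all $\mathbf j$ is*
$$w(\kappa)=\frac l{l-s(\kappa)+1}.$$
*Since there are $N_l$ types, $N_l\le\|T_l\|^2\le lN_l$.*

*Proof.* As a matrix, $T_l$ is the average of the $l$-cycles acting on strings. It is symmetric, preserves types, and acts on an irreducible representation with character $\chi$ by the scalar $\chi(c)/\chi(1)$. By the Murnaghan–Nakayama rule, $\chi(c)=0$ except for the hooks $(l-j,1^j)$. For these, $\chi(c)=(-1)^j$ and $\chi(1)=\binom{l-1}j$. By Young's rule, this hook occurs $\binom{s-1}j$ times in the span of the strings of type $\kappa$, where $s=s(\kappa)$. The squared eigenvalues on that span therefore sum to
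$$\sum_{j<s}\frac{\binom{s-1}j}{\binom{l-1}j}=\binom{l-1}{s-1}^{-1}\sum_{j<s}\binom{l-1-j}{l-s}=\frac l{l-s+1}.\qquad∎$$

For a tensor $U$ and a set $S$ of slots, let $U_S$ be the matrix whose rows are indexed by the slots in $S$ and whose columns are indexed by the others. For $|S|=r$, define
$$K_r=T_ST_S^\top,\qquad P_r=\|K_r\|^2/\|T\|^4.$$
By symmetry, the choice of $S$ is immaterial. Since $K_r$ is positive semidefinite with trace $\|T\|^2$, we have $P_r\le1$.

### B.2 Proof of Proposition 10(a)

We bound the fourth moment by contractions, in the manner of Nualart and Peccati (2005). Let $G$ be a fresh Gaussian matrix and $Y=\operatorname{tr}(G\operatorname{sdet}B)$. Conditioning on $B$ gives $\mathbb EY^4=3\,\mathbb EF(A)^2$.

The variable $Y$ is multilinear in $m$ independent Gaussian vectors, namely the $n$ rows and $G$. Its coefficient tensor is the slotwise tensor product $U=D\otimes T$. Here $D$ has a trivial last slot, takes the value $\operatorname{sgn}(\pi)\prod_i\sqrt{a_{i\pi(i)}}$ at $(\pi(1),\dots,\pi(n))$, and vanishes elsewhere. Since $\|D\|^2=\operatorname{per}A$,
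$$\|U_SU_S^\top\|=\|D_SD_S^\top\|\,\|K_{|S|}\|\le\operatorname{per}A\cdot\|K_{|S|}\|.\tag{6}$$

By Wick's formula, $\mathbb EY^4$ is a sum of $3^m$ terms. Each term chooses, in every slot, one of the three pairings of the four copies of $U$. Some pairing is used in at least $m/3$ slots. Let $S$ be the set of slots where it is not used. Summing over the indices outside $S$ leaves the inner product of $U_SU_S^\top$ with a rearrangement of its own entries, which is at most $\|U_SU_S^\top\|^2$.

There are three choices for the most frequent pairing and $2^{|S|}$ choices on $S$. Hence
$$3\,\mathbb EF(A)^2\le3\sum_{|S|\le2m/3}2^{|S|}\|U_SU_S^\top\|^2.$$
Insert (6) and divide by $3\|T\|^4(\operatorname{per}A)^2$. The term $S=\emptyset$ equals one and cancels the squared mean. ∎

For circular entries, take $G$ circular. Then $\mathbb E|Y|^4=2\,\mathbb EF(A)^2$ and there are two pairings per slot. This gives $\mathbb EF(A)^2\le\sum_{|S|\le m/2}\|U_SU_S^\top\|^2$, which implies the same bound.

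### B.3 Proof of Proposition 10(b)

Write $\Pi=\Pi_m$ and $k=m-r$. A uniform permutation of $[m]$ is an $m$-cycle with probability $1/m$, so $0\le T\le m\Pi$ entrywise. Together with Lemma 14, this gives
$$P_r\le m^4\|\Pi_S\Pi_S^\top\|^2/N_m^2.\tag{7}$$
The tensor $\Pi$ is real, and $\langle xx^*,yy^*\rangle=|x^*y|^2$. By Lemma 13, for independent circular vectors $x,y,x',y'$,
$$\|\Pi_S\Pi_S^\top\|^2=m!^{-4}\,\mathbb E\,|x^*y|^{2k}|x^*x'|^{2r}\,|y'^*x'|^{2k}|y'^*y|^{2r}.$$

Condition on $y$ and $x'$, and put $t=|y^*x'|^2/(\|y\|^2\|x'\|^2)$. By Wick's formula, the expectation over $x$ is the permanent of the Gram matrix of $k$ copies of $y$ and $r$ copies of $x'$. Exactly $k!\,r!\binom kj\binom rj$ permutations send $j$ members of the first group to the second. Thus
$$\mathbb E_x|x^*y|^{2k}|x^*x'|^{2r}=k!\,r!\,\|y\|^{2k}\|x'\|^{2r}q(t),\qquad q(t)=\sum_j\binom kj\binom rjt^j.$$
The expectation over $y'$ is the same with $y$ and $x'$ exchanged. The two norms and $t$ are independent, and $\mathbb E\|y\|^{2m}=m!N_m$. Therefore
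$$\|\Pi_S\Pi_S^\top\|^2=N_m^2\binom mr^{-2}\mathbb Eq(t)^2.$$

The variable $t$ has the law of the squared modulus of one coordinate of a uniform unit vector in $\mathbb C^d$. So $\mathbb Et^{2j}=1/N_{2j}\le(2j)!/d^{2j}\le(2^jj!/d^j)^2$. By Minkowski's inequality,
$$\big(\mathbb Eq(t)^2\big)^{1/2}\le\sum_j\binom rj\Big(\frac{2k}d\Big)^j=\Big(1+\frac{2k}d\Big)^r\le e^{2rk/d}.$$
Substituting into (7) proves the claim. ∎

### B.4 Proof of Proposition 10(c)

**Reduction to one entry.** Let $K_r(\mathbf 1)$ be the entry of $K_r$ at which all $4r$ indices equal $1$. The matrix $K_r$ is an average of matrices $K^{c,c'}$ over pairs of $m$-cycles. An entry of $K^{c,c'}$ is a product of Kronecker deltas, summed over the indices outside $S$. Each summed index appears in two deltas, and each free index appears in one. The deltas therefore form $2r$ paths, which pair up the free indices, and some closed loops, each of which contributes a factor $d$.

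So $K^{c,c'}$ has exactly $d^{2r}$ nonzero entries, all equal to $K^{c,c'}(\mathbf 1)$. By the triangle inequality,
$$\|K_r\|\le d^rK_r(\mathbf 1).\tag{8}$$

**Removing slots.** A uniform $(l+1)$-cycle arises from a uniform $l$-cycle by inserting $l+1$ just before a uniform element $e$. If the new slot carries $(1,1)$, the new constraints hold exactly when the old ones hold and $i_e=1$. For $\mathbf i$ of type $\kappa$, this shows that
$$T_{l+1}\big((\mathbf i,1),(\mathbf j,1)\big)=\frac{\kappa_1}l\,T_l(\mathbf i,\mathbf j).$$
Let $W_h$ be the sum of $w(\kappa)$ over the types of length $m-r$ with $\kappa_1=h$. Applying the identity $r$ times, squaring and summing gives
$$K_r(\mathbf 1)\le(m-r)^{-2r}\sum_{h\ge0}(h+r)^{2r}W_h.\tag{9}$$

**Two counting bounds.** A type of length at most $m$ has at least $d-m$ zero coordinates and at most $m$ nonzero ones.

Suppose that $\kappa_1=h+1\ge2$, and move one unit from the first coordinate to a zero coordinate. This increases $w$, by Lemma 14. There are at least $d-m$ such moves from each type, and at most $m$ of them lead to a given type. Hence $W_{h+1}\le\frac m{d-m}W_h\le W_h/5$ for $h\ge1$. It follows that $W_h\le5^{1-h}\|T_{m-r}\|^2$. For $r\le4$, the sum in (9) is therefore at most $C\|T_{m-r}\|^2$.

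Similarly, placing a new unit in a zero coordinate of a type of length $l-1$ changes its weight from $(l-1)/(l-s)$ to $l/(l-s)$. The same count gives
$$\|T_{l-1}\|^2\le\frac m{d-m}\|T_l\|^2\le\frac{2m}d\|T_l\|^2\qquad(2\le l\le m).$$

Combining these bounds with (8), (9) and $m-r\ge m/2$, we obtain
$$\|K_r\|\le C\,d^r\,m^{-2r}\,(m/d)^r\,\|T\|^2=Cm^{-r}\|T\|^2.$$
Squaring gives $P_r\le Cm^{-2r}$. ∎

## C Analysis for arbitrary algebras

We prove Thm. 12.

**Reduction to chains.** By a linear change of coordinates, write $G_{ij}=\sum_{k=1}^q(\xi_{ij})_k\,e_k$. Here the $e_k$ are fixed elements of the algebra, $q=o(n)$, and the $\xi_{ij}\in\mathbb R^q$ are i.i.d. and centered with identity covariance. Let $\mathcal L$ be the linear map on $(\mathbb R^q)^{\otimes n}$ that sends the basis tensor $(k_1,\dots,k_n)$ to $\operatorname{Sym}(e_{k_1},\dots,e_{k_n})$. Then $\mathcal L=\mathcal L\Pi_n$, the squared Frobenius norm of $\mathcal L$ is $\mathbb EF(I)$, and
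$$\operatorname{sdet}B=\mathcal LW,\qquad W=\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{i}\sqrt{a_{i\pi(i)}}\,\xi_{i\pi(i)}.$$
Apply Lemma 13 in dimension $q$, with $N=\binom{n+q-1}n=e^{o(n)}$. By Cauchy–Schwarz,
$$\hat p(A)\le\|\Pi_nW\|^2\le N\max_{v\in V}\big|\det(\sqrt{a_{ij}}\,v^*\xi_{ij})\big|^2,\qquad|V|\le N^2.\tag{10}$$
For our matrix $A$, each squared determinant divided by $\operatorname{per}A=2^{n/2}$ is a product of $n/2$ independent copies of $Z=|\omega-\omega'|^2/2$. The variables $\omega,\omega'$ are the two diagonal products in a block. They are i.i.d. and centered with $\mathbb E|\omega|^2=1$, so $\mathbb EZ=1$.

**One weight.** We use the following classical fact (Saff and Totik, 1997, Section IV.6). Among probability measures $\nu$ on $\mathbb C$ with finite second moment, the energy
$$-\iint\ln|z-z'|\,d\nu(z)\,d\nu(z')+\int|z|^2d\nu(z)$$
is minimized by the uniform law on the unit disk, where it equals $3/4$. Rescaling to second moment $1/2$ shows that i.i.d. complex variables $\eta,\eta'$ satisfy
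$$\mathbb E\ln|\eta-\eta'|^2\le\ln(2\,\mathbb E|\eta|^2)-\tfrac12.$$

Fix $\delta\in(0,1)$ with $2\delta^2\le\varepsilon$, and take $\eta=\omega+\delta e^{\mathrm i\phi}$ with an independent uniform phase $\phi$. Jensen's formula gives $\mathbb E_\phi\ln|y+\delta e^{\mathrm i\phi}|=\ln\max(|y|,\delta)\ge\ln|y|$. Using it for both phases, we find that $Z_\delta=\max(Z,\delta^2/2)$ satisfies $\mathbb E\ln Z_\delta\le\delta^2-\frac12$.

Since $Z_\delta\ge\delta^2/2$ and $\mathbb EZ_\delta\le2$, the quantity $\mathbb E[(\ln Z_\delta)^2\max(1,Z_\delta^{1/2})]$ is bounded by a constant $C_\delta$ that depends only on $\delta$. For $0<s\le1/2$, Taylor's theorem gives
$$\mathbb EZ^s\le\mathbb EZ_\delta^s\le1+s(\delta^2-\tfrac12)+C_\delta s^2.$$
With $s=\min(1/2,\delta^2/C_\delta)$, this is at most $e^{s(2\delta^2-1/2)}$, uniformly in the law and in $v$.

**Union bound.** By (10) and Markov's inequality for the $s$-th power,
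$$\Pr\big(\hat p(A)\ge e^{(2\delta^2-1/4)n}\operatorname{per}A\big)\le N^{2+s}\,e^{sn(\delta^2-1/4)}\,e^{-sn(2\delta^2-1/4)}\le N^3e^{-s\delta^2n}.$$
The right-hand side tends to zero, because $N=e^{o(n)}$. ∎
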